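\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}

\title{Telling Two States Apart Suffices\\for Single-Qubit Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{State certification} asks whether a device has produced a prescribed
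$n$-qubit pure state. Gupta, He, and O'Donnell (STOC 2026) proved that $O(n)$
copies and adaptive single-qubit measurements are enough, whatever the target.
We give a simpler proof of their theorem, with the same guarantees, oracle, and
running time.

The proof reduces certification to distinguishing two orthogonal states, which
single-qubit measurements can do without error. The analysis then consists of a
containment of subspaces and a telescoping sum. As a by-product, the qubits can
always be measured in the fixed order $1,\dots,n$.
\end{abstract}

\section{Introduction}

In \emph{quantum state certification}, we hold a classical description of a pure
$n$-qubit target $\ket\psi$, together with copies of an unknown and possibly
mixed lab state $\rho$. We should \textsc{Accept} when the fidelity
$F=\bra\psi\rho\ket\psi$ is near $1$, and \textsc{Reject} when it falls
noticeably short. Projecting onto $\ket\psi$ would do the job, but this may be
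no easier than preparing $\ket\psi$. One therefore wants a test that measures
one qubit at a time.

Huang, Preskill, and Soleimanifar~\cite{HPS} found such a test, using
polynomially many copies, for almost all targets. For almost all targets, the
number of copies has since been made independent of $n$~\cite{CLS,DLH}. Li and
Zhu~\cite{LZ} gave a test for all targets, with a proven copy bound exponential
in $n$. The polynomial bound for all targets is due to Gupta, He, and
O'Donnell~\cite{GHO}, and it is the result we reprove.

\begin{maintheorem}[\cite{GHO}]
Let $0<\epsilon,\delta<1$. Using the oracle for $\ket\psi$ in
Definition~\ref{def:oracle} and single-qubit measurements on
$O(n\epsilon^{-1}\ln(1/\delta))$ copies of $\rho$, an algorithm can output, with
error probability at most $\delta$,
\begin{itemize}
  \item \textsc{Accept} whenever $F\ge 1-\frac{\epsilon}{2n}$;
  \item \textsc{Reject} whenever $F\le 1-\epsilon$.
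\end{itemize}
Its running time is linear in the number of measurements it makes.
\end{maintheorem}

As in~\cite{GHO}, this comes from repeating a test on a single copy.

\begin{theorem}\label{thm:one}
Using the same oracle, an $O(n)$-time algorithm can measure the qubits of one
copy of $\rho$ individually, in the order $1,\dots,n$, and output
\textsc{Accept} or \textsc{Reject} so that
\[
  \frac{1-F}{n}\;\le\;\Pr[\textsc{Reject}]\;\le\;1-F .
\]
\end{theorem}

\begin{proof}[Proof of the Main Theorem]
Assume $\delta<1/2$, since otherwise a coin toss suffices. Run the test on
$N=\lceil 32n\epsilon^{-1}\ln(1/\delta)\rceil$ copies, put $\mu=N\epsilon/n$,
and reject if at least $3\mu/4$ of the runs reject. The expected number of
rejections is at most $\mu/2$ in the first case and at least $\mu$ in the
second. By the multiplicative Chernoff bounds, the error probabilities are at
most $e^{-\mu/24}\le\delta$ and $e^{-\mu/32}\le\delta$, respectively.
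\end{proof}

The idea behind Theorem~\ref{thm:one} is as follows. Suppose we measure the
first qubit in the computational basis and then somehow certify the remaining
qubits perfectly. At most \emph{one} direction orthogonal to the target goes
undetected. But any one known state orthogonal to the target can be rejected
with certainty by single-qubit measurements, as Walgate, Short, Hardy, and
Vedral showed~\cite{WSHV}. So each qubit costs one additional test, and we run
one of these $n$ tests at random.

\paragraph{Comparison with earlier work.}
The only earlier proof we know is that of~\cite{GHO}, and we keep its outer
structure: a random position $k$, computational-basis measurements before that
position, and a sum that telescopes over $k$. What we replace is the subtest
that follows, whose analysis is the core of that proof. There, one builds a
basis in which two conditional targets are phase states and relates them by a
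diagonal unitary. One then computes the acceptance and rejection probabilities
of an arbitrary pure lab state, and compares them by Cauchy--Schwarz with the
fidelity and with an expansion of a ``fidelity gap.'' None of these steps is
needed here: our subtest is a projector that, by construction, kills one vector
and fixes another. The lab state enters only in the last line of the analysis,
and mixed states and vanishing amplitudes need no separate argument. The fixed
measurement order is a small strengthening, since the algorithm of~\cite{GHO}
stores qubit $k$ until the end.

The fact we need from~\cite{WSHV} takes a few lines and is proved in full below.
Checking a last qubit against its conditional target is an idea used
in~\cite{HPS,GHO}, and describing a test by an operator is standard in state
verification~\cite{PLM}. The lower bound of~\cite{GHO} for nonadaptive
algorithms is a separate result, which we do not revisit.

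\paragraph{Future directions.}
The factor $n$ is lost only because each of our $n$ tests is credited with one
of $n$ mutually orthogonal error subspaces. Can a randomized test handle all of
these subspaces with constant probability? This would settle the question
in~\cite{GHO} of whether the number of copies must grow with $n$, which to our
knowledge is still open.

\section{The Algorithm}

This section contains the proof of Theorem~\ref{thm:one}. Vectors written
without kets need not be normalized and may be zero. We write $[u]$ for the
orthogonal projector onto $\spn\{u\}$, so $[0]=0$. If $\ket\ell$ is a state of
the first few qubits of $u$, then
\[
  u^\ell=(\bra\ell\otimes\Id)\,u
\]
is the vector left on the other qubits after outcome $\ell$. The Pauli matrices
are $X,Y,Z$, and a subscript names the qubit on which a matrix acts. Finally,
$A\preceq B$ means that $B-A$ is positive semidefinite.

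\subsection{Orthogonality-Preserving Bases}

The next two statements are the qubit case of the theorem
of~\cite{WSHV}.\footnote{The dimension count in the proof is the same
Bloch-sphere observation that~\cite{GHO} uses to obtain phase states. A related
construction appears in~\cite{ZZJ}.}

\begin{lemma}\label{lem:step}
If $u\perp v$ are vectors on $m\ge2$ qubits, then the first qubit has an
orthonormal basis $\{\ket{b_+},\ket{b_-}\}$ such that $u^{b_+}\perp v^{b_+}$ and
$u^{b_-}\perp v^{b_-}$.
\end{lemma}

\begin{proof}
For $r=(\alpha,\beta,\gamma)\in\mathbb R^3$, let
$\sigma(r)=\alpha X+\beta Y+\gamma Z$. The map
$r\mapsto\ip{u}{(\sigma(r)\otimes\Id)v}$ is real-linear from $\mathbb R^3$ to
$\mathbb C\cong\mathbb R^2$, so it vanishes at some unit vector $r$. Take the
eigenbasis of $\sigma(r)$, given by $\proj{b_\pm}=\frac12(\Id\pm\sigma(r))$.
Then
\[
  \ip{u^{b_\pm}}{v^{b_\pm}}
  =\tfrac12\ip uv\pm\tfrac12\ip{u}{(\sigma(r)\otimes\Id)v}=0.\qedhere
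\]
\end{proof}

To make the basis definite, we always find $r$ by a fixed rule, such as Gaussian
elimination.

\begin{corollary}\label{cor:basis}
Let $u\perp v$ be vectors on $m\ge1$ qubits. The first $m-1$ qubits have an
orthonormal basis $\mathcal T(u,v)$ that can be measured adaptively, one qubit
at a time and in order, such that $u^\ell\perp v^\ell$ for all
$\ket\ell\in\mathcal T(u,v)$.
\end{corollary}

\begin{proof}
If $m=1$, measure nothing; the only outcome $\ell$ is the empty one. Otherwise,
measure the first qubit in the basis of Lemma~\ref{lem:step}, and on outcome $b$
recurse on the orthogonal pair $u^b,v^b$.
\end{proof}

\subsection{The Algorithm and Its Subtest}

We first name the direction that a computational-basis measurement of the first
qubit misses.

\begin{definition}
The \emph{partner} of a vector $u$ is the component of $Z_1u$ orthogonal to $u$:
\[
  u'=Z_1u-zu,\qquad\text{where }z=\ip{u}{Z_1u}/\ip uu
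  \quad(\text{and }z=0\text{ if }u=0).
\]
\end{definition}

Since $u+Z_1u=2\ket0\otimes u^0$ and $u-Z_1u=2\ket1\otimes u^1$, we have
\[
  \spn\{u,\,u'\}=\spn\{u,\,Z_1u\}=\spn\{\ket0\otimes u^0,\ \ket1\otimes u^1\}.
\]
The first and last pairs are each orthogonal. Writing the projector onto this
space in both ways gives
\begin{equation}\label{eq:split}
  [u]+[u']=\proj0\otimes[u^0]+\proj1\otimes[u^1].
\end{equation}

\begin{alg}[\textsc{Certify}]\label{alg:main}
Given the target $\ket\psi$ and one copy of $\rho$:
\begin{enumerate}
  \item \textbf{Draw} $k$ uniformly from $\{1,\dots,n\}$.
  \item \textbf{Measure} qubits $1,\dots,k-1$ in the computational basis. Call
        the outcome $x$, and set $u=\psi^x$.
  \item \textbf{Measure} qubits $k,\dots,n-1$ in the basis $\mathcal T(u,u')$.
        Call the outcome $\ell$.
  \item \textbf{Measure} qubit $n$ with the projectors
        $\{[u^\ell],\ \Id-[u^\ell]\}$. \textsc{Accept} on the first outcome and
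        \textsc{Reject} on the second. (In particular, always reject if
        $u^\ell=0$.)
\end{enumerate}
\end{alg}

Steps 3 and 4 make sense for any vector $u$, and we call them the \emph{subtest}
for $u$. Let $R(u)$ be its rejection operator, so that it rejects a state $\tau$
with probability $\Tr(R(u)\tau)$. The subtest never rejects $u$ and always
rejects $u'$. In operator form:

\begin{theorem}\label{thm:subtest}
Every vector $u$ satisfies $[u']\preceq R(u)\preceq\Id-[u]$. If $u$ is a
one-qubit vector, then $R(u)=\Id-[u]$.
\end{theorem}

We check this in Section~\ref{sec:subtest}, after using it to analyze the
algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For $1\le k\le n$, define
\[
  R_k=\sum_{x\in\{0,1\}^{k-1}}\proj x\otimes R(\psi^x),
  \qquad
  P_k=\sum_{x\in\{0,1\}^{k-1}}\proj x\otimes[\psi^x],
\]
and set $P_{n+1}=\Id$. Thus $R_k$ is the rejection operator of
Algorithm~\ref{alg:main} when Step~1 draws $k$, and $P_1=\proj\psi$. For $k<n$,
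identity~\eqref{eq:split} says that
\[
  P_{k+1}-P_k=\sum_{x\in\{0,1\}^{k-1}}\proj x\otimes[(\psi^x)']\;\succeq\;0 .
\]
Applying Theorem~\ref{thm:subtest} to each $\psi^x$, and using its one-qubit
case when $k=n$, we get
\[
  P_{k+1}-P_k\;\preceq\;R_k\;\preceq\;\Id-P_k\;\preceq\;\Id-P_1
  \qquad(1\le k\le n).
\]
Now average over $k$. The left side telescopes, leaving
\[
  \frac{\Id-\proj\psi}{n}\;\preceq\;\frac1n\sum_{k=1}^nR_k
  \;\preceq\;\Id-\proj\psi .
\]
Taking the trace against $\rho$ gives both probability bounds. The running time
is verified in Section~\ref{sec:oracle}.
\end{proof}

\subsection{Analyzing the Subtest (Proof of Theorem~\ref{thm:subtest})}
\label{sec:subtest}

Steps 3 and 4 give
\[
  R(u)=\sum_{\ket\ell\in\mathcal T(u,u')}\proj\ell\otimes(\Id-[u^\ell]).
\]
This is an orthogonal projector, and it equals $\Id-[u]$ when there is only one
qubit. It kills $u=\sum_\ell\ket\ell\otimes u^\ell$. It fixes
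$u'=\sum_\ell\ket\ell\otimes(u')^\ell$, because $(u')^\ell\perp u^\ell$ by
Corollary~\ref{cor:basis}. Hence its range contains $\spn\{u'\}$ and lies in
$u^\perp$, which is the claim.\qed

\begin{remark}
Though not needed for the proof, this viewpoint also explains the original
analysis. By~\eqref{eq:split}, the fidelity gap of~\cite{GHO} is the expectation
of $[u']$ in the lab state, and their expansion of that gap is a scalar form
of~\eqref{eq:split}. Their subtest on $m$ qubits measures all but the
\emph{first}, and each outcome reduces $u$ to a vector $t\in\mathbb C^2$ with
$|t_b|^2=2^{1-m}\|u^b\|^2$. The same outcome reduces $u'$ to $Zt-zt$, and
$\ip{t}{Zt-zt}=2^{1-m}\ip{u}{u'}=0$. So phase states are one particular way of
keeping $u$ orthogonal to its partner.
\end{remark}

\subsection{Oracle Access and Running Time}\label{sec:oracle}

It remains to compute the measurements. We use the access model of~\cite{GHO}
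unchanged.

\begin{definition}\label{def:oracle}
A query to the \emph{oracle for $\ket\psi$} names one orthogonal projector on
each qubit, with the identity allowed. The answer is $\bra\psi Q\ket\psi$, where
$Q$ is their tensor product.
\end{definition}

As in~\cite{GHO}, oracle calls and exact arithmetic (including square roots)
have unit cost, and the query is updated in place.

Every $2\times2$ matrix is a complex linear combination of the four projectors
$\Id$, $\frac12(\Id+X)$, $\frac12(\Id+Y)$, $\frac12(\Id+Z)$. So $16$ queries
evaluate $\bra\psi A\ket\psi$ for any tensor product $A$ in which all but at
most two factors are projectors. Let $\Pi$ be the tensor product of the
projectors onto the outcomes seen so far, with $\Id$ on the unmeasured qubits.
Algorithm~\ref{alg:main} needs only the following quantities.
\begin{itemize}
  \item After Step 2, it needs $z=\bra\psi\Pi Z_k\ket\psi/\bra\psi\Pi\ket\psi$,
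        taken to be $0$ if the denominator vanishes.
  \item At qubit $j$ in Step 3, the current pair consists of $\ket\psi$ and
        $(Z_k-z\,\Id)\ket\psi$, reduced by the outcomes so far. The linear map
        in Lemma~\ref{lem:step} therefore has the three coefficients
        \[
          \bra\psi\,\Pi\,W_j\,(Z_k-z\,\Id)\,\ket\psi,\qquad W\in\{X,Y,Z\},
        \]
        and $r$ is found by solving a $2\times3$ real linear system.
  \item In Step 4, the $(a,b)$ entry of $u^\ell(u^\ell)^\dagger$ is
        $\bra\psi\,\Pi\,(\ket b\bra a)_n\ket\psi$, for $a,b\in\{0,1\}$. Dividing
        this matrix by its trace gives $[u^\ell]$; if the trace is zero, then
        $[u^\ell]=0$.
\end{itemize}
Each operator here is a tensor product that differs from $\Pi$ on at most two
qubits, and each measurement changes one factor of $\Pi$. The algorithm thus
spends $O(1)$ time per measurement and $O(n)$ time in all. This completes the
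proofs of Theorem~\ref{thm:one} and the Main Theorem.

\end{document}
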